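# The Exact Price of Demand Censoring in Data-Driven Newsvendor Problems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear shortage costs and continuous demand, a newsvendor who sees only sales learns at the same rate as one who sees demand. Lyu et al. (2024) proved that Sample Average Approximation (SAA) has optimal logarithmic regret for general convex costs when demand is seen, and left the censored case open. We determine the regret in that case, including its leading constant. For any number of products, any convex Lipschitz cost, and any bounded demand distribution with a nondegenerate optimum, the local minimax regret over $T$ periods is $(\Gamma+o(1))\sqrt{2T}$. The constant $\Gamma$ is the value of a convex program and has a closed form for one product. For demand with a positive density, it vanishes if and only if the shortage cost is affine on the attainable shortages. One policy attains the constant at all such distributions, and an unknown horizon costs a further factor of exactly $\sqrt2$. For one product under $(\alpha,\beta)$-local strong convexity, we also give matching bounds for every horizon.

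## 1. Introduction

The newsvendor problem is the basic model for choosing stock or capacity before demand is known. Its classical form charges the same amount for every unit of unmet demand. In practice, a large shortfall often does disproportionate damage. Goodwill losses accelerate, a risk-averse manager weighs large losses more heavily, and simultaneous stockouts of several products hurt more than isolated ones. These effects lead to convex shortage costs.

Lyu et al. (2024) developed a regret theory for such costs. They consider one product whose expected cost is $\alpha$-strongly convex within distance $\beta$ of the optimum. SAA then has regret $O(\log T/\alpha+1/(\alpha\beta))$, and this order is optimal. Their model reveals demand in each period.

A retailer usually records only sales. For linear costs, a central finding of the literature is that this censoring does not change the order of regret (Huh and Rusmevichientong 2009, Besbes and Muharremoglu 2013). The marginal cost of stock depends only on whether a stockout occurred, so near-optimal orders supply all the information needed.

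With a convex shortage cost, the marginal cost depends on the *size* of the shortage. The firm can learn this only by deliberately overstocking. Lyu et al. (2024, Section 5.2) discuss keeping only the periods in which stock covered all possible demand, and pose a precise characterization as an open direction. Our objective is to find how much censoring costs, and how far and how often the firm should overstock.

### 1.1 Our Contributions

**Table 1.** Regret with and without censoring.

| Source | Observed | Cost | Condition | Regret |
|---|---|---|---|---|
| Huh and Rusmevichientong (2009) | Sales | Linear, one product | $\alpha$-global | $O(\log T/\alpha)$ |
| Lyu et al. (2024) | Demand | Convex, one product | $(\alpha,\beta)$-local | $\Theta\big(\frac{\log T}{\alpha}+\frac1{\alpha\beta}\big)$ |
| **Theorems 1 and 2** | Sales | Convex, $m$ products | Nondegenerate optimum | $(\Gamma+o(1))\sqrt{2T}$; $(2\Gamma+o(1))\sqrt T$ if $T$ is unknown |
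| **Theorem 3** | Sales | Convex, one product | $(\alpha,\beta)$-local | $\Theta\big(\sqrt{T/\alpha}+\frac{\log(eT\alpha^3\beta^3)}{(\alpha\beta)^2}\big)$ if $T\ge(\alpha\beta)^{-3}$; otherwise $\Theta(T^{2/3})$ |

**Contribution I: the exact regret.** We split the gradient at the optimum into pieces, each computable from the sales at some order level. A piece is charged its norm times the square root of the excess cost of that level. The cheapest split has cost $\Gamma$. We prove that $\Gamma$ gives the leading term of the minimax regret near each regular demand distribution, with no parametric model of demand.

**Contribution II: when censoring is free.** Under a positive demand density, any nonlinearity on the attainable shortages raises the regret from order $\log T$ to order $\sqrt T$. The classical conclusion is therefore special to linear shortage costs. Regret is also no longer governed by the neighborhood of the optimum, because $\Gamma$ depends on the cost curve at larger orders.

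**Contribution III: bounds for every horizon.** We find the censored counterpart of the $(\alpha,\beta)$ bound, with no logarithmic gap. It is attained by SAA with a stopping rule that uses neither $\alpha$ nor $\beta$.

### 1.2 Related Works

**SAA and censored demand.** The local condition originates with Lin et al. (2022). Shi et al. (2016) extend gradient methods based on sales to several products. Lugosi et al. (2017) show that censoring costs little for linear costs even under arbitrary demand sequences. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) quantify the information lost in a fixed censored data set for the linear-cost newsvendor. Han et al. (2026) and Qin et al. (2026) study censoring in multistage systems. We are not aware of an earlier characterization of online regret for nonlinear shortage costs.

**Learning with costly information.** Our model is a partial monitoring problem. The rate $T^{2/3}$ is familiar there (Cesa-Bianchi et al. 2006), and Kirschner et al. (2020) show that curvature improves it to $\tilde O(\sqrt T)$ in linear models. These results do not identify leading constants. Graves and Lai (1997) express the constant of *logarithmic* regret through an allocation problem.

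Bounding information by regret is the idea behind the pricing lower bounds of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). The preprint arXiv:2612.11287 uses the van Trees inequality to obtain a sharp $\sqrt T$ constant in a parametric probing model. Our known-horizon lower bound ends with the same balancing step. The additional difficulty here is that both the hardest perturbation of demand and the best mixture of experiments range over infinite-dimensional sets.

**Technical antecedents.** Lemma 1 is an infinite-dimensional form of the design duality of Elfving (1952). Wagenmaker et al. (2021) use curvature-weighted designs for pure exploration. Proposition 1 parallels the optimal randomization of Rhee and Glynn (2015). Correcting a small-sample objective by an accurate gradient is used by Johnson and Zhang (2013) and Shamir et al. (2014). The uniform gradient approximation of Lyu et al. (2024) can fail in two dimensions (Tian and Royset 2025). We prove a local substitute by separating a linear term from a nonnegative remainder, as Carmon et al. (2024) do.

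### 1.3 Organization

Section 2 gives the model and defines $\Gamma$. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats finite horizons and inventory carryover, and Section 6 concludes. The E-Companion contains the remaining proofs.

## 2. Problem Formulations

There are $m$ products, and $\mathcal X=[0,1]^m$. Demands $D_1,D_2,\dots\in\mathcal X$ are i.i.d. with an unknown law. In period $t$ the firm orders $x_t\in\mathcal X$ and observes only the sales $D_t\wedge x_t$, the componentwise minimum. The cost function $c$ is known, but the realized cost $c(x_t,D_t)$ is not observed. We write $|\cdot|$ for the Euclidean norm and $|x|_A^2=x^\top Ax$.

**Assumption 1.** The function $c$ is bounded and Borel. For every $d$, $c(\cdot,d)$ is convex, with a jointly Borel subgradient satisfying $|c'(x,d)|\le B$.

For a demand law $Q$, let
$$C_Q(x)=\mathbb E_Q\,c(x,D),\qquad g_Q(x)=\mathbb E_Q\,c'(x,D),\qquad \Delta_Q=C_Q-\min C_Q .$$
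A policy $\pi$ chooses orders from past sales and may randomize. Its regret is
$$\mathcal R^\pi(Q,T)=\sum_{t=1}^T\mathbb E\,\Delta_Q(x_t).$$
A policy is *horizon-free* if it does not depend on $T$.

### 2.1 Representative Newsvendor Examples

The main example is
$$c(x,d)=h_f\big((x-d)^+\big)+b_f\big((d-x)^+\big),\tag{1}$$
where $h_f,b_f:\mathbb R_+^m\to\mathbb R$ are convex, nondecreasing and locally Lipschitz. This covers quadratic, Huber and tiered costs, as well as penalties on the total shortfall across products. Theorems 1 and 2 do not require the form (1).

### 2.2 Local Convexity Conditions

**Definition 1 (Regular law).** A law $P$ is *regular* if $C_P$ has a minimizer $x^*$ in the interior of $\mathcal X$, is twice continuously differentiable near $x^*$, and has a positive definite Hessian $H$ at $x^*$.

Only the expected cost has to be smooth. For finite horizons we use the condition of Lyu et al. (2024).

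**Definition 2 (Local strong convexity).** For $m=1$, $C_P$ is *$(\alpha,\beta)$-locally strongly convex* if it is $\alpha$-strongly convex on $\mathcal X\cap[x^*-\beta,x^*+\beta]$, where $x^*$ is its minimizer.

A policy that always orders $x^*$ has no regret at $P$. As usual, we therefore measure the difficulty of $P$ on the small neighborhoods
$$\mathcal N_r(P)=\{Q:(1-r)P\le Q\le(1+r)P\}.$$

### 2.3 The Censoring Constant

Fix a regular $P$ and write $\Delta=\Delta_P$. Let $\mathcal L=L^2(P;\mathbb R^m)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal L_y$ be the subspace of functions of $D\wedge y$, with orthogonal projection $\Pi_y=\mathbb E_P[\,\cdot\mid D\wedge y]$. These subspaces increase with $y$, and $\mathcal L_{\mathbf 1}=\mathcal L$. Put $\psi(d)=H^{-1/2}c'(x^*,d)$ and
$$\Gamma=\Gamma(P)=\inf\Big\{\sum_j\sqrt{\Delta(y_j)}\,\|a_j\|\;:\;\psi=\sum_ja_j,\ \ a_j\in\mathcal L_{y_j}\Big\},\tag{2}$$
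where the sums are finite and $y_j\in\mathcal X$.

**Lemma 1 (Duality).** $\Gamma=\max\{\langle\psi,u\rangle:\ u\in\mathcal L,\ \|\Pi_yu\|^2\le\Delta(y)\text{ for all }y\in\mathcal X\}$.

**Lemma 2 (Local geometry).** Let $P$ be regular.

(a) There are $\kappa_1,\kappa_2>0$ with $\kappa_1|y-x^*|\le\sqrt{\Delta(y)}\le\kappa_2|y-x^*|$ on $\mathcal X$. Moreover, $\|c'(x,\cdot)-c'(x^*,\cdot)\|\to0$ as $x\to x^*$.

(b) For small $r$, each $Q\in\mathcal N_r(P)$ has a unique optimal order $x_Q$. As $r\to0$, $x_Q\to x^*$ and $\sup_{\mathcal X}|\Delta_Q-\Delta|\to0$, uniformly in $Q$.

(c) For each $\eta\in(0,1)$ there are an open ball $U$ centered at $x^*$ and $r>0$ such that, for all $Q\in\mathcal N_r(P)$, $C_Q$ has gradient $g_Q$ on $U$ and, for $x,x'\in U$,
$$|g_Q(x')-g_Q(x)-H(x'-x)|_{H^{-1}}\le\eta\,|x'-x|_H,\tag{3}$$
$$\frac{1-\eta}2|x-x_Q|_H^2\le\Delta_Q(x)\le\frac{|g_Q(x)|_{H^{-1}}^2}{2(1-\eta)}.\tag{4}$$

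## 3. Upper Bound of the Tilted SAA Method

**Theorem 1.** Suppose Assumption 1 holds. There are policies $\pi_T$, depending only on $c$ and $T$, and a horizon-free policy $\pi_\infty$, depending only on $c$, such that for every regular $P$,
$$\lim_{r\to0}\limsup_{T\to\infty}\sup_{Q\in\mathcal N_r(P)}\frac{\mathcal R^{\pi_T}(Q,T)}{\sqrt T}\le\sqrt2\,\Gamma(P),\qquad
\lim_{r\to0}\limsup_{T\to\infty}\sup_{Q\in\mathcal N_r(P)}\frac{\mathcal R^{\pi_\infty}(Q,T)}{\sqrt T}\le2\,\Gamma(P).$$

### 3.1 Main Idea: Measuring the Gradient in Pieces

Suppose we estimate the mean of each piece $a_j$ in (2) by ordering $y_j$ for $n_j$ periods, and then commit to the estimated optimum. The regret should be at most about
$$\sum_j\Big(n_j\Delta(y_j)+\frac{T\|a_j\|^2}{2n_j}\Big).$$
The minimum over the $n_j$ is $\sqrt{2T}\sum_j\sqrt{\Delta(y_j)}\|a_j\|$. To realize this value, the policy must learn a good split and convert one gradient estimate into an accurate order, both at cost $o(\sqrt T)$.

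A *round* has a scale $\tau\ge3$ and a budget $b\in[\tau^{0.49},\tau^{1/2}]$. Let $n=\lceil\tau^{0.45}\rceil$, let $k$ be the largest power of two not exceeding $\ln\tau$, and let $G=\{0,1/k,\dots,1\}^m$. Ties are broken by a fixed measurable rule.

1. **Pilot.** Order $\mathbf 1$ for $2n$ periods, which reveals demand. The first $n$ observations give the sample average cost $\hat C$, a minimizer $\tilde x$, and $\hat\Delta=\hat C-\hat C(\tilde x)$. Let $\hat H$ be the matrix of forward second difference quotients of $\hat C$ at $\tilde x$ with step $1/k$. Use the identity instead if this matrix is undefined or has an eigenvalue outside $[1/k,k]$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm of the other $n$ observations.

2. **Design.** Consider families $(a_y)_{y\in G}$ of the following form. For $y\ne\mathbf 1$, $a_y(d)\in\mathbb R^m$ is a function of $\lfloor k(d\wedge y)\rfloor$ with $|a_y|\le k$. The last piece is $a_{\mathbf 1}=c'(\tilde x,\cdot)-\sum_{y\ne\mathbf 1}a_y$. Choose a family minimizing $\sum_yw_ys_y$, where
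$$w_y=\hat\Delta(y)^{1/2}+\tau^{-0.01},\qquad s_y=\|\hat H^{-1/2}a_y\|_n+\tau^{-0.01}.$$
This is a finite second-order cone program.

3. **Measurement.** Order each $y\in G$ for $n_y=\lceil b\,s_y/w_y\rceil$ consecutive periods, and average $a_y(D_t)$ over them. This uses only sales. Let $\hat\mu$ be the sum of these averages.

Since $s_y\le k^{O(1)}$, a round lasts $O(\tau^{0.52})$ periods. For $\mu\in\mathbb R^m$, define the *tilted SAA solution*
$$\hat x(\mu)\in\arg\min_{x\in\mathcal X}\{\hat C(x)+\mu^\top x\}.$$

**Known horizon.** For large $T$, $\pi_T$ runs one round with $\tau=T$ and $b=\sqrt{T/2}$. It then orders $\hat x(\hat\mu)$ in all remaining periods.

**Unknown horizon.** Policy $\pi_\infty$ starts round $i$ in period $t_i=\lceil e^{\sqrt i}\rceil$, with $\tau=t_i$ and $b_i=\sqrt{t_i}-\sqrt{t_{i-1}}$. Since $t_{i+1}-t_i\sim t_i/(2\ln t_i)$, the budgets are admissible and the rounds do not overlap from some index $i_0$ on. Orders before $t_{i_0}$ are arbitrary. Let
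$$A_i=\{j:\ i_0\le j\le i,\ t_j\ge t_i/\ln t_i\},\qquad\bar b_i=\sum_{j\in A_i}b_j\sim\sqrt{t_i}.$$
Between rounds $i$ and $i+1$, the policy orders the tilted SAA solution of pilot $i$ with tilt
$$\mu_i=\sum_{j\in A_i}\frac{b_j}{\bar b_i}\big(\hat\mu_j-\hat g_i(\tilde x_j)\big).\tag{5}$$
Here $\hat g_i$ is the sample average subgradient of $\hat C_i$.

### 3.2 Application to Newsvendor Problems

**Corollary 1 (When the constant vanishes).** For regular $P$, $\Gamma=0$ if and only if $\psi\in\mathcal L_{x^*+\epsilon\mathbf 1}$ for all small $\epsilon>0$. If $c$ has the form (1) and $P$ has a positive density on $\mathcal X$, this holds if and only if $b_f$ is affine on the box $[\mathbf 0,\mathbf 1-x^*]$.

The overage cost plays no role in this criterion, apart from locating $x^*$. When $b_f$ is linear everywhere, a subgradient is computable from sales, and the usual stochastic gradient method with suitable step sizes has regret $O(\log T)$.

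For one product, let $y(z)$ be the order above $x^*$ whose excess cost is $z$. Define
$$V(z)=\|\Pi_{y(z)}\psi\|^2-\|\Pi_{x^*}\psi\|^2,\qquad0\le z\le\Delta(1).$$
This is the additional gradient variance revealed by paying $z$. Let $\bar V$ be the least concave majorant of $V$.

**Proposition 1 (Closed form).** If $m=1$ and $P$ is regular and atomless, then
$$\Gamma=\int_0^{\Delta(1)}\sqrt{\bar V'(z)}\,dz.$$
Suppose also that $P$ has a positive density $f$, and set $v(y)=f(y)\big(\psi(y)-\mathbb E[\psi(D)\mid D\ge y]\big)^2$. If $v/g_P$ is nonincreasing on $(x^*,1)$, then
$$\Gamma=\int_{x^*}^1\sqrt{g_P(y)\,v(y)}\,dy .$$

The last formula corresponds to stocking at least $y$ in about $\sqrt{Tv(y)/(2g_P(y))}$ periods. Small overstocks are frequent and large ones are rare.

**Example.** Let $c(x,d)=(x-d)^2$ and let $P$ be uniform. Then $g_P(y)=2y-1$ and $v(y)=(1-y)^2/2$, so the optimal regret is asymptotic to $\sqrt T/15$. Ordering $1$ for $n$ periods and then committing to SAA has regret $n/4+(T-n)/(12n)$. Its minimum is asymptotic to $\sqrt{T/12}$, about $4.3$ times the optimum. Without censoring, SAA has regret asymptotic to $(\ln T)/12$.

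### 3.3 Proof of Theorem 1

Demand has law $Q\in\mathcal N_r(P)$, with $r$ small and $\tau$ large. Constants may depend on $c$ and $P$. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $\tau\to\infty$ and $r\to0$ jointly, uniformly in $Q$ and $b$.

**Lemma 3 (Local gradient approximation).** With probability at least $1-\tau^{-3}$, there is a vector $\xi$ with $|\xi|\le\tau^{-0.224}$ such that the pilot satisfies the following.

(a) If $|x-x_Q|\le\tau^{-0.22}$, every subgradient of $\hat C$ at $x$ equals $g_Q(x)+\xi+O(\tau^{-0.275})$.

(b) If $|\mu|\le\tau^{-0.221}$, then $|\hat x(\mu)-x_Q|\le\tau^{-0.22}$ and $g_Q(\hat x(\mu))=-\mu-\xi+O(\tau^{-0.275})$.

(c) $|\tilde x-x_Q|=O(\tau^{-0.224})$.

**Lemma 4 (Efficiency of a round).** Let $e=\hat\mu-g_Q(\tilde x)$. There is an event $\mathcal E$, determined by the pilot and of probability at least $1-\tau^{-2}$, on which Lemma 3 holds. Conditionally on any pilot in $\mathcal E$, the round has regret at most $(\Gamma+o(1))b$, and
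$$\mathbb E\,e=0,\qquad\mathbb E|e|_{H^{-1}}^2\le\frac{\Gamma+o(1)}b,\qquad\mathbb P(|e|>\tau^{-0.23})\le\tau^{-2}.$$

*Proof of Theorem 1.* Call a round *good* if $\mathcal E$ occurs and $|e|\le\tau^{-0.23}$.

**Known horizon.** Rounds that are not good contribute $O(T\cdot T^{-2})$ to the regret. In a good round, Lemma 3(b) with $\mu=0$ gives $\hat\mu=e-\xi+O(T^{-0.275})$. Thus $|\hat\mu|\le T^{-0.221}$, and a second application gives
$$g_Q(\hat x(\hat\mu))=-e+O(T^{-0.275}).$$
The pilot error $\xi$ has cancelled, and the remainder is $o(b^{-1/2})$. By (4), Lemma 4 and Minkowski's inequality, each period after the round has expected regret at most $(\Gamma+o(1))/(2b)$. Therefore
$$\mathcal R^{\pi_T}(Q,T)\le(\Gamma+o(1))\Big(b+\frac T{2b}\Big)=(\Gamma+o(1))\sqrt{2T}.$$

**Unknown horizon.** All rounds in $A_i$ are good, except with probability at most $2i(\ln t_i/t_i)^2=o(1/t_i)$. When they are, Lemma 3(c) places each $\tilde x_j$, $j\in A_i$, within $t_i^{-0.22}$ of $x_Q$. Lemma 3(a) for pilot $i$ turns (5) into
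$$\mu_i=\bar e_i-\xi_i+O(t_i^{-0.275}),\qquad\bar e_i=\sum_{j\in A_i}\frac{b_j}{\bar b_i}\,e_j\,\mathbb I[\mathcal E_j].$$
By Lemma 3(b), the gradient at the next order is $-\bar e_i+O(t_i^{-0.275})$.

The rounds use disjoint deterministic windows of demand, so the terms of $\bar e_i$ are independent and centered. Hence
$$\mathbb E|\bar e_i|^2_{H^{-1}}\le\sum_{j\in A_i}\frac{b_j^2}{\bar b_i^2}\cdot\frac{\Gamma+o(1)}{b_j}=\frac{\Gamma+o(1)}{\bar b_i}.$$
Since $t_{i+1}/t_i\to1$, a period $t\ge T^{1/3}$ outside the rounds has expected regret at most $(\Gamma+o(1))/(2\sqrt t)$. These periods contribute at most $(\Gamma+o(1))\sqrt T$. The rounds that meet $[T^{1/3},T]$ contribute at most $(\Gamma+o(1))\sum_{t_i\le T}b_i\le(\Gamma+o(1))\sqrt T$. Earlier periods contribute $O(T^{1/3})$. ∎

## 4. Lower Bound

The next theorem shows that both constants in Theorem 1 are optimal, even for policies that know $P$ and $r$.

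**Theorem 2.** Suppose Assumption 1 holds and $P$ is regular. For every $r>0$,
$$\liminf_{T\to\infty}\ \inf_\pi\sup_{Q\in\mathcal N_r(P)}\frac{\mathcal R^\pi(Q,T)}{\sqrt T}\ge\sqrt2\,\Gamma(P).$$
For every $r>0$ and every horizon-free policy $\pi$,
$$\limsup_{T\to\infty}\sup_{Q\in\mathcal N_r(P)}\frac{\mathcal R^\pi(Q,T)}{\sqrt T}\ge2\,\Gamma(P).$$

### 4.1 Main Idea and Hard Instances

We use the family $dP_\theta=(1+\theta^\top u)\,dP$ with $\theta\in\mathbb R^m$. At $\theta=0$, one order of $y$ yields Fisher information of trace
$$\iota(y)=\|\Pi_yu\|^2 .$$
The constraint in Lemma 1 thus says that no order yields more information than it costs. The objective measures how quickly the optimal order moves with $\theta$.

A sharp constant requires us to *add* the cost of information to the cost of estimation error. A near-optimal order could be charged for both at once. We prevent this by making such orders uninformative, at an arbitrarily small loss in the objective.

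**Lemma 5.** For every $\eta>0$ there is a bounded $u$ such that $\mathbb E_Pu=0$, $\langle\psi,u\rangle\ge\Gamma-\eta$, $\iota\le\Delta$ on $\mathcal X$, and $\iota=0$ on a neighborhood of $x^*$.

### 4.2 Proof of Theorem 2

Assume $\Gamma>0$, fix $0<\eta<\min\{1,r,\Gamma/2\}$, and take $u$ from Lemma 5. Let $U$ be a ball centered at $x^*$ on which $\iota=0$ and Lemma 2(c) applies. Let $\Theta$ be a cube centered at $0$, small enough that $|\theta^\top u|\le\eta$ on it. We shrink $\Theta$ further below, independently of $T$ and $\pi$. A subscript $\theta$ refers to $P_\theta$.

**Step 1: splitting the regret.** Put $p(x)=x$ for $x\in U$ and $p(x)=x^*$ otherwise. For $\Theta$ small enough,
$$\Delta_\theta(x)\ge(1-\eta)\Big(\iota(x)+\tfrac12|p(x)-x_\theta|_H^2\Big)\qquad\text{for all }x\in\mathcal X,\ \theta\in\Theta.\tag{6}$$
On $U$ this is (4). Outside $U$, $\Delta$ is bounded away from zero and $\iota\le\Delta$, so (6) follows from Lemma 2(b).

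**Step 2: sensitivity of the optimum.** Let $\phi(\theta)=H^{1/2}x_\theta$ and $A(x)=H^{-1/2}\mathbb E_P[c'(x,D)u(D)^\top]$. Since $g_\theta(x_\theta)=g_{\theta'}(x_{\theta'})=0$,
$$g_{\theta'}(x_{\theta'})-g_{\theta'}(x_\theta)=-H^{1/2}A(x_\theta)(\theta'-\theta).$$
By (3),
$$|\phi(\theta')-\phi(\theta)+A(x_\theta)(\theta'-\theta)|\le\eta'\,|\phi(\theta')-\phi(\theta)|,$$
where $\eta'\to0$ as $\Theta$ shrinks. By Lemma 2(a), $A$ is continuous at $x^*$. Hence $\phi$ is Lipschitz, and its Jacobian is uniformly close to $-A(x^*)$ wherever it exists. As $\operatorname{tr}A(x^*)=\langle\psi,u\rangle$, we may assume $-\operatorname{div}\phi\ge\Gamma-2\eta$ almost everywhere on $\Theta$.

**Step 3: information.** Draw $\theta$ from a product of squared-cosine densities on $\Theta$. This prior has finite Fisher information $I_0$. Put
$$J_t=I_0+\sum_{s\le t}\mathbb E\,\iota(x_s),\qquad\gamma=\sqrt{1-\eta}\,(\Gamma-2\eta),$$
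where expectations include the prior. The van Trees inequality (Lemma EC.1) gives $\mathbb E|p(x_t)-x_\theta|_H^2\ge\gamma^2/J_t$. Summing (6) yields
$$\sup_{Q\in\mathcal N_r(P)}\mathcal R^\pi(Q,T)\ge(1-\eta)(W_T-I_0),\qquad W_T=J_T+\sum_{t\le T}\frac{\gamma^2}{2J_t}.\tag{7}$$

**Step 4: known horizon.** Since $J_t\le J_T$, we have $W_T\ge J_T+T\gamma^2/(2J_T)\ge\gamma\sqrt{2T}$. Let $T\to\infty$ and then $\eta\to0$.

**Step 5: unknown horizon.** For a horizon-free policy, $(J_t)$ is a single infinite sequence. Suppose $W_T\le K\sqrt T$ for all large $T$. For $a>0$ we have $\sum_{T\ge t}T^{-3/2-a}\ge2t^{-1/2-a}/(1+2a)$. Therefore
$$\sum_{T\ge1}\frac{W_T}{T^{3/2+a}}\ge\sum_{t\ge1}\Big(\frac{J_t}{t^{3/2+a}}+\frac{\gamma^2}{(1+2a)J_t\,t^{1/2+a}}\Big)\ge\frac{2\gamma}{\sqrt{1+2a}}\sum_{t\ge1}t^{-1-a}.$$
The left side is at most $K\sum_tt^{-1-a}+O(1)$, uniformly in $a$. Letting $a\to0$ gives $K\ge2\gamma$. Now use (7) and let $\eta\to0$. ∎

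## 5. Extension and Discussion

### 5.1 Minimax Regret under $(\alpha,\beta)$-Local Strong Convexity

Theorems 1 and 2 are asymptotic. We now take $m=1$ and give bounds for every horizon. Define
$$\Psi(\alpha,\beta,T)=\begin{cases}T^{2/3},&T<(\alpha\beta)^{-3},\\[4pt]\sqrt{T/\alpha}+\dfrac{\ln(eT\alpha^3\beta^3)}{(\alpha\beta)^2},&T\ge(\alpha\beta)^{-3}.\end{cases}$$

*Self-stopping SAA* begins by ordering $1$ in every period. After $n=1,2,4,\dots$ observations, it computes the right derivative $\hat g_n$ of the sample average cost and
$$\hat\rho_n=\frac1{\sqrt n}\int_0^1\exp\big(-\lambda n\,\hat g_n(x)^2\big)\,dx,\qquad\lambda=\frac1{16B^2}.$$
At the first such $n$ with $T\hat\rho_n\le n$, it commits to the SAA solution.

**Theorem 3.** Let $m=1$, $T\ge1$ and $\alpha,\beta\in(0,1]$.

(a) If Assumption 1 holds and $C_P$ is $(\alpha,\beta)$-locally strongly convex, self-stopping SAA has regret at most $K_1\Psi(\alpha,\beta,T)$. The constant $K_1$ depends only on $B$.

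(b) Let $c(x,d)=|x-d|+(d-x-\frac12)^+$ and $\beta\le1/64$. Every policy has regret at least $K_2\Psi(\alpha,\beta,T)$ for some $P$ with $(\alpha,\beta)$-locally strongly convex $C_P$. The constant $K_2>0$ is absolute.

One extra tier in the shortage cost is thus enough to produce the worst case. Without censoring, $\beta$ contributes only a term independent of $T$. With censoring, its contribution is squared and grows with the horizon.

### 5.2 Inventory Carryover

Theorems 1 and 2 remain true when unsold stock is carried over, provided every product has positive mean demand under $P$. Carryover restricts the order-up-to levels to $x_t\ge(x_{t-1}-D_{t-1})^+$, so the lower bound still applies.

For the upper bound, order up to the componentwise maximum of the leftover stock and the policy's target. The resulting sales determine the sales at the target, so the sequence of targets is unchanged. After each change of target, excess stock has cleared once cumulative demand for every product exceeds $1$. This takes $O(1)$ periods in expectation. There are $(\log T)^{O(1)}$ changes, so the extra regret is $o(\sqrt T)$.

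## 6. Conclusion

Under censoring, the regret of a convex newsvendor problem is set by the cheapest way to measure the gradient from sales at different order levels. This gives the exact leading constant for any number of products. It also shows that the known insensitivity of regret to censoring depends on linearity of the shortage cost.

Several questions remain. We have not optimized the lower-order terms in Theorem 1, and its design program grows exponentially with $m$. When $\Gamma=0$ but the gradient is not observable at every order, we show only that the regret is $o(\sqrt T)$. Unbounded demand and positive lead times also require new arguments.

# E-Companion

## EC.1 Some Useful Technical Lemmas

Besides the inequalities of Hoeffding and Bernstein, we use two published results.

- **Dvoretzky–Kiefer–Wolfowitz** (Massart 1990). The empirical CDF of $n$ i.i.d. real variables satisfies $\mathbb P(n\sup|\hat F_n-F|^2>s)\le2e^{-2s}$. Integrating gives $\mathbb E\exp(n\sup|\hat F_n-F|^2)\le3$.
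- **Bretagnolle–Huber** (Lattimore and Szepesvári 2020, Theorem 14.2). For any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$.

The next lemma is the multivariate van Trees inequality of Gill and Levit (1995), written for adaptive orders.

**Lemma EC.1.** Let $u$ be bounded with $\mathbb E_Pu=0$, and suppose $|\theta^\top u|\le\eta<1$ on a cube $\Theta$. Let $q$ be a $C^1$ density on $\mathbb R^m$ supported in $\Theta$, with $I_0=\int|\nabla q|^2/q<\infty$. Draw $\theta\sim q$ and let demand have law $(1+\theta^\top u)P$. For any policy, any Lipschitz $\phi:\Theta\to\mathbb R^m$, and any bounded estimator $\hat\phi$ based on the first $t$ periods,
$$\mathbb E|\hat\phi-\phi(\theta)|^2\ge\frac{(\mathbb E\operatorname{div}\phi(\theta))^2}{I_0+(1-\eta)^{-1}\sum_{s\le t}\mathbb E\,\iota(x_s)},\qquad\iota(y)=\|\Pi_yu\|^2 .$$

*Proof.* Let $u_s=(\Pi_{x_s}u)(D_s)$, which is a function of the order and the sales. The likelihood ratio of the history with respect to $\theta=0$ is $L_\theta=\prod_{s\le t}(1+\theta^\top u_s)$. Its score is $\sum_su_s/(1+\theta^\top u_s)$. Given $\theta$, the past and $x_s$, the $s$-th term has mean $\mathbb E_Pu=0$ and second moment at most $\iota(x_s)/(1-\eta)$. Thus $\mathbb E|\nabla_\theta\ln(qL_\theta)|^2$ is at most the stated denominator. Integration by parts in $\theta$ gives
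$$\mathbb E\big[(\hat\phi-\phi)^\top\nabla_\theta\ln(qL_\theta)\big]=\mathbb E\operatorname{div}\phi .$$
Apply the Cauchy–Schwarz inequality. ∎

## EC.2 Omitted Proofs in Section 2

**Proof of Lemma 1.** If $u$ is feasible and $a\in\mathcal L_y$, then $\langle a,u\rangle=\langle a,\Pi_yu\rangle\le\sqrt{\Delta(y)}\|a\|$. Hence $\langle\psi,u\rangle\le\Gamma$.

Conversely, let $N(a)$ be the infimum (2) with $a$ in place of $\psi$. This is a seminorm, and $N(a)\le\sqrt{\Delta(\mathbf 1)}\|a\|$. The Hahn–Banach and Riesz theorems give $u\in\mathcal L$ with $\langle\cdot,u\rangle\le N$ and $\langle\psi,u\rangle=\Gamma$. Testing against $a=\Pi_yu$ shows that $u$ is feasible. ∎

**Proof of Lemma 2.** The growth bounds in (a) follow from Taylor's theorem near $x^*$, and from convexity and compactness elsewhere.

In each coordinate, the right minus the left partial derivative of $c(\cdot,D)$ at $x^*$ is nonnegative. Its mean is zero, because $C_P$ is differentiable. So the convex function $c(\cdot,D)$ is almost surely differentiable at $x^*$, and its subgradients at $x$ converge to $c'(x^*,D)$ as $x\to x^*$. Bounded convergence completes (a).

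Since $\sup|C_Q-C_P|\le r\sup|c|$, we have $\Delta_Q\to\Delta$ uniformly. By (a), all minimizers of $C_Q$ tend to $x^*$. Next, define
$$\Lambda(x',x,d)=c(x',d)-c(x,d)-c'(x,d)^\top(x'-x)\ge0 .$$
For $x,x'$ in a small ball $U$, $\mathbb E_P\Lambda$ lies within a factor $1\pm\eta/3$ of $\frac12|x'-x|_H^2$. Because $\Lambda\ge0$, the same holds for $\mathbb E_Q\Lambda$ with factor $1\pm\eta$ when $r\le\eta/3$.

Thus, on $U$, $C_Q$ has gradient $g_Q$, the function $C_Q-\frac{1-\eta}2|\cdot|_H^2$ is convex, and $C_Q-\frac{1+\eta}2|\cdot|_H^2$ is concave. Mollifications of $C_Q$ therefore have Hessians between $(1-\eta)H$ and $(1+\eta)H$. Integrating and passing to the limit gives (3). For small $r$ the minimizers lie in $U$, so strong convexity gives uniqueness and (4). ∎

## EC.3 Omitted Proofs in Section 3

**Proof of Lemma 3.** Let $d_1,\dots,d_n$ be the first half of the pilot. Put $s=\tau^{-0.22}$ and $\xi=\frac1n\sum_ic'(x_Q,d_i)$. The vector $\xi$ is centered. By Hoeffding's inequality, $|\xi|\le\tau^{-0.224}$ except with probability $\exp(-\Omega(\tau^{0.002}))$. Write
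$$\hat C(x)-\hat C(x_Q)=\Delta_Q(x)+\xi^\top(x-x_Q)+M(x),\tag{EC.1}$$
where $M(x)=\frac1n\sum_i\Lambda(x,x_Q,d_i)-\Delta_Q(x)$.

For $|x-x_Q|\le2s$, the variable $\Lambda(x,x_Q,D)$ lies in $[0,4Bs]$. Its mean is $\Delta_Q(x)=O(s^2)$ by (3), so its variance is $O(s^3)$. Bernstein's inequality gives
$$\mathbb P\big(|M(x)|>\tfrac12\tau^{-0.55}\big)\le2\exp\big(-\Omega(\tau^{0.45-1.1+0.66})\big)=2\exp\big(-\Omega(\tau^{0.01})\big).$$
The function $M$ is $4B$-Lipschitz. Take a union bound over a net of mesh $1/\tau$. With probability at least $1-\tau^{-3}$, the bound on $\xi$ holds and $|M|\le\tau^{-0.55}$ on the whole ball of radius $2s$.

(a) Let $\hat g$ be a subgradient of $\hat C$ at $x$, let $\omega$ be a unit vector, and put $h=\tau^{-0.275}$. By (EC.1) and (3),
$$h\,\hat g^\top\omega\le\hat C(x+h\omega)-\hat C(x)\le h\,(g_Q(x)+\xi)^\top\omega+O(h^2)+2\tau^{-0.55}.$$
Divide by $h$ and use that $\omega$ is arbitrary.

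(b) On the sphere $|x-x_Q|=s$, the tilted objective exceeds its value at $x_Q$ by at least
$$\Omega(s^2)-(|\mu|+|\xi|)s-\tau^{-0.55}>0 .$$
By convexity, every minimizer lies inside the sphere. There $-\mu$ is a subgradient of $\hat C$, so (a) applies.

(c) Part (b) with $\mu=0$ gives $|g_Q(\tilde x)|=O(\tau^{-0.224})$. Now use (4). ∎

**Proof of Lemma 4.** Form a feature vector from the coordinates of $c'(\tilde x,d)$ and the indicators of the $(k+1)^m$ possible values of $\lfloor kd\rfloor$. Let $\mathcal E$ be the event that:

- the conclusions of Lemma 3 hold;
- $\sup_{\mathcal X}|\hat C-C_Q|\le\tau^{-0.2}$;
- all second moments of the features on the second half of the pilot are within $\tau^{-0.2}$ of their values under $Q$.

The second item follows from Hoeffding's inequality and a net. The third follows from Hoeffding's inequality conditionally on the first half. Hence $\mathbb P(\mathcal E)\ge1-\tau^{-2}$. We work on $\mathcal E$.

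*Accuracy of the design inputs.* By (3), the second difference quotients of $C_Q$ at $\tilde x$ equal $H+o(1)$. Since $k^2\tau^{-0.2}\to0$, we get $\hat H=H+o(1)$. For every feasible family, $\hat H^{-1/2}a_y$ is linear in the features with coefficients of size $k^{O(1)}$. Its squared empirical norm is therefore within $k^{O(1)}\tau^{-0.2}$ of its squared $L^2(Q)$ norm. Thus, for all feasible families and all $y$,
$$0\le w_y-\sqrt{\Delta_Q(y)}\le2\tau^{-0.01},\qquad0\le s_y-\|\hat H^{-1/2}a_y\|_{L^2(Q)}\le2\tau^{-0.01}.\tag{EC.2}$$

*Value of the design.* Fix $\epsilon>0$ and a split in (2) of cost at most $\Gamma+\epsilon$. Move each level up to a nearby dyadic point of $\mathcal X$, and merge pieces with equal levels. As $k$ doubles, the $\sigma$-fields of $\lfloor k(D\wedge y)\rfloor$ increase to that of $D\wedge y$. Each piece with $y\ne\mathbf 1$ can therefore be replaced by a close function of $\lfloor k_0(d\wedge y)\rfloor$, for a fixed power of two $k_0$. Add the differences to the piece at $\mathbf 1$. This gives a fixed split $(a_y^\circ)$ of cost at most $\Gamma+2\epsilon$.

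For large $\tau$, the choice $a_y=H^{1/2}a_y^\circ$ for $y\ne\mathbf 1$, with zero at unused grid points, is feasible. Its last piece is
$$H^{1/2}a_{\mathbf 1}^\circ+c'(\tilde x,\cdot)-c'(x^*,\cdot).$$
By Lemma 2 and (EC.2), its objective is at most $\Gamma+2\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the selected design satisfies $\sum_yw_ys_y\le\Gamma+o(1)$.

*Cost and error.* The round has regret at most
$$O(n)+\sum_yn_yw_y^2\le O(n)+O(|G|)+b\sum_yw_ys_y\le(\Gamma+o(1))b .$$
Given the pilot, the averages in Step 3 are independent, and their means sum to $g_Q(\tilde x)$. Hence $\mathbb E\,e=0$ and
$$\mathbb E|e|_{H^{-1}}^2\le(1+o(1))\sum_y\frac{s_y^2}{n_y}\le\frac{\Gamma+o(1)}b .$$
Finally, $n_y=\Omega(\tau^{0.48})$ and $|a_y|\le k^{O(1)}$. Hoeffding's inequality and a union bound over $G$ give the tail estimate. ∎

**Proof of Corollary 1.** Write $y_\epsilon=x^*+\epsilon\mathbf 1$. If $\psi\in\mathcal L_{y_\epsilon}$ for all small $\epsilon$, then $\Gamma\le\sqrt{\Delta(y_\epsilon)}\|\psi\|\to0$. Otherwise $u=\psi-\Pi_{y_\epsilon}\psi\ne0$ for some $\epsilon$. We have $\Pi_yu=0$ for $y\le y_\epsilon$, and $\Delta(y)\ge\kappa_1^2\epsilon^2$ for all other $y$. A small multiple of $u$ is thus feasible in Lemma 1, and $\langle\psi,u\rangle=\|u\|^2>0$.

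Now let $c$ have the form (1). Suppose $b_f$ is affine on the box, with slope $p$. If $d<\mathbf 1$ componentwise, then for $x$ near $x^*$,
$$c(x,d)=h_f(x-d\wedge x)-p^\top(d\wedge x)+\text{terms independent of }x .$$
The gradient at $x^*$ therefore depends only on $d\wedge y_\epsilon$.

Conversely, on $\{D>y_\epsilon\}$ sales are constant and $c'(x^*,D)=-\nabla b_f(D-x^*)$ almost surely. If $\psi\in\mathcal L_{y_\epsilon}$, then $\nabla b_f$ is constant almost everywhere on $(\epsilon\mathbf 1,\mathbf 1-x^*)$, so $b_f$ is affine there. Let $\epsilon\to0$. ∎

**Proof of Proposition 1.** For $m=1$,
$$\|\Pi_y\psi\|^2=\mathbb E[\psi^2;D<y]+\frac{\mathbb E[\psi;D\ge y]^2}{P(D\ge y)},\tag{EC.3}$$
with $0/0=0$. So $V$ is continuous and nondecreasing, with $V(0)=0$. Write $\Pi^z=\Pi_{y(z)}$.

Fix $\rho>1$. For $j\in\mathbb Z$, let $p_j=\rho^{-j}$ and let $z_j$ be the largest maximizer of $V(z)-p_jz$. The $z_j$ are nondecreasing, $z_j\to0$ as $j\to-\infty$, and $V(z_j)\to\max V$ as $j\to\infty$. Also $\bar V(z_j)=V(z_j)$, and $p_j$ is a supergradient of $\bar V$ at $z_j$. With $\ell_j=z_j-z_{j-1}$ and $S=\sum_j\sqrt{p_j}\,\ell_j$, it follows that
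$$S\le\int\sqrt{\bar V'}\le\sqrt\rho\,S .$$

The increments $\delta_j=(\Pi^{z_j}-\Pi^{z_{j-1}})\psi$ are orthogonal and sum to $\psi-\Pi^0\psi$. The maximizing properties of $z_j$ and $z_{j-1}$ give
$$p_j\ell_j\le\|\delta_j\|^2\le\rho p_j\ell_j,\qquad V(z)-V(z_{j-1})\le\rho p_j(z-z_{j-1}).$$

For the lower bound, take $u=\sum_j\delta_j/\sqrt{\rho p_j}$. Then
$$\|\Pi^zu\|^2=\sum_j\frac{V(z\wedge z_j)-V(z\wedge z_{j-1})}{\rho p_j}\le z,$$
and $\Pi_yu=0$ for $y\le x^*$. So $u$ is feasible in Lemma 1, and $\Gamma\ge\langle\psi,u\rangle\ge S/\sqrt\rho$.

For the upper bound, let $u$ be feasible and put $\iota_j=\|(\Pi^{z_j}-\Pi^{z_{j-1}})u\|^2$. Then $\Pi^0u=0$ and $\sum_{j\le i}\iota_j\le z_i=\sum_{j\le i}\ell_j$. Since $\sqrt{p_j}$ decreases to zero, summation by parts gives $\sum_j\sqrt{p_j}\,\iota_j\le S$. Hence
$$\langle\psi,u\rangle\le\sum_j\|\delta_j\|\sqrt{\iota_j}\le\Big(\sum_j\frac{\|\delta_j\|^2}{\sqrt{p_j}}\Big)^{1/2}\Big(\sum_j\sqrt{p_j}\,\iota_j\Big)^{1/2}\le\sqrt\rho\,S .$$
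Letting $\rho\downarrow1$ proves the first formula.

Under a positive density, (EC.3) has derivative $v(y)$, so $V'(\Delta(y))=v(y)/g_P(y)$. If this ratio is nonincreasing, then $\bar V=V$. The substitution $z=\Delta(y)$ gives the second formula. ∎

## EC.4 Omitted Proof in Section 4

**Proof of Lemma 5.** Let $u^0$ attain the maximum in Lemma 1. Choose $\epsilon_0>0$ with $x^*+\epsilon_0\mathbf 1\in\mathcal X$. Put $\epsilon_j=2^{-j}\epsilon_0$ and $y_j=x^*+\epsilon_j\mathbf 1$, so that $\|\Pi_{y_j}u^0\|\le\kappa_2\sqrt m\,\epsilon_j$. Average over $n$ scales:
$$u^1=\frac1n\sum_{j=1}^n\big(u^0-\Pi_{y_j}u^0\big).$$
Then $\|u^1-u^0\|=O(1/n)$ and $\Pi_{y_n}u^1=0$.

Fix $y$. If $\epsilon_j\ge|y-x^*|$, then $y\le y_j$, and $\Pi_y$ annihilates the $j$-th term. Each other term has a projection of norm at most $\sqrt{\Delta(y)}+\kappa_2\sqrt m\,\epsilon_j$. The corresponding $\epsilon_j$ sum to at most $2|y-x^*|\le2\sqrt{\Delta(y)}/\kappa_1$. Therefore
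$$\|\Pi_yu^1\|\le\Big(1+\frac{2\kappa_2\sqrt m}{\kappa_1n}\Big)\sqrt{\Delta(y)} .$$

Choose a bounded $\bar u$ with $\|\bar u-u^1\|\le\kappa_1\epsilon_n/n$, and put $u^2=\bar u-\Pi_{y_n}\bar u$. This function is bounded and centered, and $\|u^2-u^1\|\le\kappa_1\epsilon_n/n$. If $y\le y_n$, then $\Pi_yu^2=0$. For every other $y$, $\kappa_1\epsilon_n\le\sqrt{\Delta(y)}$.

Hence $\|\Pi_yu^2\|\le(1+K/n)\sqrt{\Delta(y)}$ on $\mathcal X$, with $K$ independent of $n$ and $y$. Take $u=u^2/(1+K/n)$ with $n$ large. ∎

## EC.5 Details Omitted in Section 5

**Proof of Theorem 3(a).** Use right derivatives on $[0,1)$, and write $g=g_P$. Put $e_n=\sup|\hat g_n-g|$ and $Z_n=\exp(\lambda ne_n^2)$.

Given the demands, draw independent $Y_i\in[0,1]$ with $\mathbb P(Y_i\le x\mid D_i)=(c'(x,D_i)+B)/(2B)$ for $x\in[0,1)$. Then $\hat g_n-g$ is $2B$ times the conditional mean of the error of their empirical CDF. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb EZ_n^4\le3$.

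Between $x^*$ and the SAA solution $\hat x_n$, the functions $g$ and $\hat g_n$ have opposite signs. Both are therefore at most $e_n$ in absolute value there. Using $\sqrt n\,e_n\le4BZ_n$, we obtain
$$\Delta_P(\hat x_n)\le e_n\operatorname{Leb}\{|\hat g_n|\le e_n\}\le e_nZ_n\sqrt n\,\hat\rho_n\le4BZ_n^2\hat\rho_n .$$
Let $N$ be the stopping index, defined on the infinite demand sequence. It is finite because $\hat\rho_n\le n^{-1/2}$. Since $T\hat\rho_N\le N$, the regret is at most
$$\mathbb E\big[BN+4BNZ_N^2\big]\le5\sqrt3\,B\sum_{n=1,2,4,\dots}n\sqrt{\mathbb P(N=n)} .\tag{EC.4}$$

Define
$$\rho_n=\frac1{\sqrt n}\int_0^1e^{-\lambda ng(x)^2/2}\,dx,\qquad M=\min_{n\in\mathbb N}\,(n+T\rho_n).$$
Because $\hat g_n^2\ge g^2/2-e_n^2$, we have $\hat\rho_n\le Z_n\rho_n$. Since $\rho_n$ decreases, $T\rho_n\le M$ for $n\ge M$. For powers of two $n\ge M$,
$$\mathbb P(N=2n)\le\mathbb P(Z_n>n/M)\le3(M/n)^4 .$$
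The sum in (EC.4) is thus at most $(4+4\sqrt3)M$, and the regret is at most $100BM$.

Taking $n=\lceil T^{2/3}\rceil$ gives $M\le3T^{2/3}$. Local strong convexity gives $|g(x)|\ge\alpha\min\{|x-x^*|,\beta\}$ almost everywhere, so
$$\rho_n\le\frac{\sqrt{2\pi/\lambda}}{\alpha n}+\frac{e^{-\lambda n\alpha^2\beta^2/2}}{\sqrt n}.$$
For $T\ge(\alpha\beta)^{-3}$, take $n=\big\lceil\sqrt{T/\alpha}+2\ln(eT\alpha^3\beta^3)/(\lambda\alpha^2\beta^2)\big\rceil$. The two terms of $T\rho_n$ are then $O(\sqrt{T/\alpha})$ and $O((\alpha\beta)^{-2})$. Hence $M=O(\Psi)$. ∎

**Proof of Theorem 3(b).** Let $\nu$ be an atomless measure on $I=[\frac18,\frac14]$ of mass $a\le\frac1{10}$, and let $|\theta|\le\frac1{20}$. Let $P_\theta$ equal $\nu$ on $I$, with the following masses spread uniformly elsewhere.

| Interval | $[0,\frac18]$ | $[\frac14,\frac38]$ | $[\frac12,\frac58]$ | $[\frac34,1]$ |
|---|---|---|---|---|
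| Mass | $\frac35-\frac a2$ | $\frac1{10}-\frac a2$ | $\frac1{10}-\theta$ | $\frac15+\theta$ |

The gradient is $g_\theta(x)=2P_\theta(D\le x)-1-P_\theta(D>x+\frac12)$. In particular,
$$g_\theta(x)=2\nu([\tfrac18,x])-a-\theta\quad\text{on }I,\qquad g_\theta\ge\tfrac3{20}\quad\text{on }[\tfrac38,\tfrac12].$$
Every order above $\frac12$ therefore has regret at least $1/60$.

We have $dP_\theta=(1+\theta u)\,dP_0$, where $u=-10$ on $[\frac12,\frac58]$, $u=5$ on $[\frac34,1]$, and $u=0$ elsewhere. Thus $\|u\|^2=15$ and $|\theta u|\le\frac12$. For $y\le\frac12$, the law of sales does not depend on $\theta$.

Let $R$ be the policy's worst-case regret over the $(\alpha,\beta)$ class. For each $P_\theta$ in the class, the expected number of informative periods is at most $60R$.

*The term in $\alpha$.* Let $\nu$ have density $\alpha/2$, and let $|\theta|\le\alpha/32$. Then $g_\theta(x)=\alpha(x-\frac3{16})-\theta$ on $I$. So $x_\theta=\frac3{16}+\theta/\alpha$, and $P_\theta$ is in the class. If $\bar x$ is the projection of $x$ onto $I$, then $\Delta_\theta(x)\ge\frac\alpha2(\bar x-x_\theta)^2$. The squared-cosine prior has $I_0=1024\pi^2/\alpha^2$. Lemma EC.1 gives
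$$R\ge\frac{T/(2\alpha)}{1024\pi^2/\alpha^2+1800R}.$$
Hence $R=\Omega(\min\{\alpha T,\sqrt{T/\alpha}\})$. This is $\Omega(\sqrt{T/\alpha})$ when $T\ge(\alpha\beta)^{-3}$.

*The term in $\alpha\beta$.* Put $\delta=\max\{\alpha\beta,T^{-1/3}/20\}\le1/20$. Let $\nu$ have density $\delta/(2\beta)$ on the two end segments of $I$ of length $2\beta$, and no mass between them. For $\theta=\delta$ the optimum is $\frac14-\beta$, and for $\theta=-\delta$ it is $\frac18+\beta$. Within distance $\beta$ of the optimum the curvature is $\delta/\beta\ge\alpha$, so both laws are in the class.

Between the segments, $g_\theta=-\theta$. An order $x\le\frac3{16}$ thus has regret at least $\delta/32$ under $P_\delta$. The same holds for an order $x>\frac3{16}$ under $P_{-\delta}$.

We have $\mathrm{KL}(P_\delta\|P_{-\delta})\le\chi^2(P_\delta\|P_{-\delta})\le120\delta^2$. By the chain rule and data processing, the divergence between the two histories is at most $7200\delta^2R$. Applying the Bretagnolle–Huber inequality in each period gives
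$$R\ge\frac{T\delta}{128}\,e^{-7200\delta^2R}.$$
Since $e^{7201w}\ge1+we^{7200w}$ for $w\ge0$, it follows that
$$R\ge\frac{\ln(1+T\delta^3/128)}{7201\,\delta^2}.$$

If $T<(\alpha\beta)^{-3}$, then $T\delta^3\in[20^{-3},1]$, and the bound is $\Omega(T^{2/3})$. Otherwise $\delta=\alpha\beta$, and the bound is $\Omega\big((\alpha\beta)^{-2}\ln(eT\alpha^3\beta^3)\big)$. Taking the larger of the two lower bounds completes the proof. ∎
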